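\documentclass[conference]{IEEEtran}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\INR}{\mathsf{INR}}
\allowdisplaybreaks

\begin{document}

\title{A Vanishing Gap to Capacity for Two-User Fading Interference Channels with Separated Link Strengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A new outer bound is presented for two-user ergodic fading Gaussian interference channels (IFCs) with perfect channel state information at all nodes. Gaussian Han-Kobayashi coding is known to be sum-rate optimal for certain sub-classes of these channels, and to be within one bit per user of capacity in general. It is shown that, even without time-sharing, its gap to the entire capacity region tends to zero whenever each signal-to-noise ratio moves arbitrarily far, in decibels and in probability, from four levels: unity, the two interference-to-noise ratios, and their product. Any mix of weak, strong, and mixed states is allowed. In particular, the gap vanishes in the high signal-to-noise ratio limit for all link exponents outside eight hyperplanes, with or without fading. It also vanishes, uniformly in the powers, as the spread of log-normal shadowing on the direct links grows. The case of a fixed fading law with growing powers is not resolved. For a symmetric family containing uniformly weak and hybrid IFCs, the sum-capacity is obtained in closed form up to $o(1)$ bits.
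\end{abstract}

\section{Introduction}

The two-user Gaussian interference channel (IFC) is the basic model for two wireless links that share a band. In the absence of fading, its capacity region is known under strong interference \cite{Carleial,Sato,HK}. Its sum-capacity is known under mixed interference \cite{MK} and under noisy interference \cite{MK,SKC,AV}, and the latter regime was recently enlarged in \cite{TanJafar}. The standard inner bound is that of Han and Kobayashi (HK) \cite{HK}. With Gaussian codebooks it is not always optimal, even with time-sharing \cite{Wydaeghe}. A result on this scheme that covers all IFCs must therefore allow some gap to capacity.

Etkin, Tse, and Wang \cite{ETW} bound the gap by one bit per user, and show that it vanishes for the symmetric rate in certain regimes of high signal-to-noise ratio (SNR). Nam \cite{Nam} gives much sharper high-SNR bounds on the sum-capacity of the symmetric IFC. The corner points of the capacity region are bounded tightly at high SNR in \cite{Sason} and are determined in \cite{PW}. These refinements concern particular points of the capacity region of a non-fading channel.

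For ergodic fading IFCs, Sankar, Erkip, and Poor \cite{SEP} study a Gaussian HK scheme that codes jointly across the fading states (sub-channels) and uses no time-sharing. Their main theorem is a max-min lower bound on the sum-capacity. By the converses in \cite{SSEP}, this bound is tight for the \textit{ergodic very strong} (EVS), \textit{uniformly strong} (US), and \textit{uniformly mixed} (UM) sub-classes. No converse is given in \cite{SEP} for the two-sided \textit{uniformly weak} (UW) sub-class, in which all sub-channels are weak, or for the \textit{hybrid} sub-class, in which sub-channels of different types occur. Parallel channels with noisy interference are solved in \cite{SCKP}. For general fading laws, the best guarantee known to us is that of Farsani \cite{Farsani}, who extends the one-bit gap to fading IFCs with power control.

In this paper, we bound the gap between the scheme of \cite{SEP} and the whole capacity region, for all sub-classes at once. The bound is small unless an SNR is often comparable to one of four levels: unity, either interference-to-noise ratio (INR), or the product of the two INRs. When the SNRs and INRs grow as powers of a common parameter, this replaces the one-bit gaps of \cite{ETW} and \cite{Farsani} by $o(1)$ for almost all exponents. To our knowledge, this conclusion is new even without fading. The constants are large, so the improvement over one bit is an asymptotic one.

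The proof rests on an outer bound that has the same seven inequalities as the HK region and the same parameters, namely a total and a private power for each user in each state. The private powers are extracted from an arbitrary code through its minimum mean-square errors (MMSEs). This step builds on the single-crossing property of the MMSE \cite{GWSV} and its parallel-channel versions \cite{BPPS}, which we adapt to channels that are stronger in some states and weaker in others. We also use noisy observations of the individual inputs, as the genie-aided bounds in \cite{ETW,Nam} do. The idea of placing the private signals near the noise level of the unintended receiver is from \cite{ETW}. Section \ref{Sec_II} describes the model, Section \ref{Sec_III} states the scheme and the main theorem, and Section \ref{Sec_IV} contains the proofs. Section \ref{Sec_V} concludes.

\section{\label{Sec_II}Channel Model}

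Throughout, $k\in\{1,2\}$ indexes a transmit-receive pair and $j=3-k$ indexes the other pair. In each channel use, receiver $k$ observes
\begin{equation}
Y_k=H_{k,k}X_k+H_{k,j}X_j+Z_k,
\end{equation}
where $Z_k$ is white, unit-variance, circularly symmetric complex Gaussian noise. The matrices $\bH=[H_{m,k}]$ form a stationary ergodic process, and the fading, the noise, and the two uniformly distributed messages are independent. We write $G_{m,k}=|H_{m,k}|^2$ and $C(x)=\log(1+x)$, with $\log$ to the base 2. The gains may be dependent and may vanish. We assume throughout that $\E[C(G_{m,k})]<\infty$ for all $m,k$. A constant $\bH$ gives the non-fading IFC.

All nodes know the fading. The achievable scheme needs only the current state, while the converse allows the codeword $X_k^n$ to be any function of message $k$ and the whole sequence $\bH^n$. The power constraints are
\begin{equation}
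\sum_{i=1}^n\E|X_{k,i}|^2\le n\overline P_k,\qquad \overline P_k>0.
\end{equation}
The capacity region $\mathcal C$ and the sum-capacity $C_\Sigma$ are defined as usual, with vanishing average error probability.

A power policy $\underline P(\bH)=(P_1(\bH),P_2(\bH))$ is \textit{feasible} if $\E[P_k(\bH)]\le\overline P_k$ for both $k$. The SNRs and INRs of a state are defined at the average powers:
\begin{equation}
\SNR_k=G_{k,k}\overline P_k,\qquad \INR_k=G_{k,j}\overline P_j.
\end{equation}
For $x,y\ge0$, let $\delta(x,y)=\max(x/y,y/x)$ if $xy>0$, and let $\delta(x,y)=\infty$ otherwise. The \textit{separation} of a state is
\begin{equation}
\Delta(\bH)=\min_{k=1,2}\ \min_{y\in\{1,\INR_1,\INR_2,\INR_1\INR_2\}}\delta(\SNR_k,y).
\label{Delta}
\end{equation}
We write $x^+=\max(x,0)$. Inequalities, maxima, and quotients of vectors are taken entrywise.

\section{\label{Sec_III}Achievable Scheme}

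In the scheme of \cite{SEP}, each transmitter superimposes Gaussian codewords for a common and a private message, and both messages are coded across all sub-channels. In state $\bH$, transmitter $k$ uses total power $P_k(\bH)$, of which $Q_k(\bH)\in[0,P_k(\bH)]$ is private. Thus $Q_k=\alpha_{k,\bH}P_k$ in the notation of \cite{SEP}. The total and private powers arriving at receiver $k$ are
\begin{equation}
\begin{aligned}
s_k&=G_{k,k}P_k, &\quad u_k&=G_{k,k}Q_k,\\
r_k&=G_{k,j}P_j, & z_k&=G_{k,j}Q_j.
\end{aligned}
\label{levels}
\end{equation}
Define
\begin{subequations}
\label{terms}
\begin{align}
a_k&=C(u_k+z_k)-C(z_k),\\
d_k&=C(s_k+z_k)-C(z_k),\\
e_k&=C(u_k+r_k)-C(z_k),\\
g_k&=C(s_k+r_k)-C(z_k).
\end{align}
\end{subequations}
The next proposition restates the rate region and the max-min bound of \cite[Prop.~1 and Th.~2]{SEP}, which are based on \cite{CMG}.

\begin{proposition}
\label{Prop_in}
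For every feasible $\underline P(\bH)$ and every $\underline Q(\bH)$ with $0\le\underline Q\le\underline P$, a non-negative rate pair is achievable if, for $k=1,2$,
\begin{subequations}
\label{HK}
\begin{align}
R_k&\le B_k:=\E[d_k],\\
R_1+R_2&\le B_{2+k}:=\E[g_k+a_j],\\
R_1+R_2&\le B_5:=\E[e_1+e_2],\\
2R_k+R_j&\le B_{5+k}:=\E[g_k+a_k+e_j].
\end{align}
\end{subequations}
Consequently, $C_\Sigma$ is at least
\begin{multline}
S_{\rm HK}=\sup_{\underline P,\underline Q}\min\Big\{B_1+B_2,\,B_3,\,B_4,\,B_5,\\
\frac{B_6+B_2}{2},\,\frac{B_7+B_1}{2}\Big\}.
\label{SHK}
\end{multline}
\end{proposition}

Let $\mathcal R_{\rm HK}$ be the closure of the union of the regions (\ref{HK}) over all such policies. No convex hull is taken. Our main result is the following.

\begin{theorem}
\label{Th_main}
For an IFC as in Section \ref{Sec_II}, let
\begin{equation}
\gamma=\inf_{N\ge1}\left\{\frac{10}{N}+2\Pr\left[\Delta(\bH)<N^6\right]\right\}.
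\label{gamma}
\end{equation}
\textit{(a)} Every $(R_1,R_2)\in\mathcal C$ satisfies
\begin{equation}
\left((R_1-\gamma)^+,(R_2-\gamma)^+\right)\in\mathcal R_{\rm HK},
\label{gap}
\end{equation}
and $S_{\rm HK}\le C_\Sigma\le S_{\rm HK}+2\gamma$. Moreover, $\gamma\to0$ along any family of IFCs for which $\Delta(\bH)\to\infty$ in probability.

\textit{(b)} Let $\SNR_k=F_{k,k}\rho^{\xi_k}$ and $\INR_k=F_{k,j}\rho^{\beta_k}$, where the joint law of the factors $F_{m,k}\ge0$ and the real exponents $\xi_k,\beta_k$ does not depend on $\rho$. If, with probability one,
\begin{equation}
\xi_k\notin\{0,\ \beta_1,\ \beta_2,\ \beta_1+\beta_2\},\qquad k=1,2,
\label{generic}
\end{equation}
then $\gamma\to0$ as $\rho\to\infty$. Without fading, $\gamma=O(\rho^{-\omega/6})$, where $\omega$ is the distance between $\{\xi_1,\xi_2\}$ and the set in (\ref{generic}).

\textit{(c)} Suppose that, for $k=1,2$, the conditional law of $\ln G_{k,k}$ given $(G_{1,2},G_{2,1})$ has a density bounded by $1/\sigma$, where $\sigma\ge1$. Then, for all $\overline P_1,\overline P_2$,
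\begin{equation}
\gamma\le(10+192\ln\sigma)/\sigma.
\end{equation}

\textit{(d)} Let $\overline P_k=1$, $G_{k,k}=\rho$, and $G_{1,2}=G_{2,1}=\rho^\beta$, where $\beta$ has a fixed law on a finite subset of $(0,\infty)\setminus\{\frac12,1\}$. With $p=\Pr[\beta>\frac12]$ and $0\log0=0$, put
\begin{align*}
D_1&=2, & \kappa_1&=0,\\
D_2&=1+\E|1-\beta|, & \kappa_2&=-2\Pr[\beta<1],\\
D_3&=2\E[\max(\beta,1-\beta)], & \kappa_3&=-2p\log p.
\end{align*}
If $D_m$ is strictly the smallest of $D_1,D_2,D_3$, then as $\rho\to\infty$ both $C_\Sigma$ and $S_{\rm HK}$ equal
\begin{equation}
D_m\log\rho+\kappa_m+o(1).
\label{closed}
\end{equation}
\end{theorem}

\begin{remark}
Part (b) covers Rayleigh fading with mean SNRs and INRs whose exponents satisfy (\ref{generic}). For the symmetric IFC with $\INR=\SNR^\beta$, it excludes only $\beta=\frac12$ and $\beta=1$. Part (c) applies with $\sigma=\sqrt{2\pi}\,\tau$ when each direct gain $G_{k,k}$ includes an independent log-normal factor whose natural logarithm has variance $\tau^2$.
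\end{remark}

\begin{remark}
The bound $\gamma$ is below one bit only when separations above $60$ dB are typical, so it complements the one-bit results rather than replacing them. Also, $\SNR_k/\INR_j$ does not depend on the powers. Hence $\gamma$ does not tend to zero for a fixed law with non-zero gains as the powers grow. The counterexample in \cite{Wydaeghe} has $\Delta\le2$.
\end{remark}

\begin{remark}
As an example of (d), let $\beta$ be $0.4$ or $0.9$ with equal probability. This two-sided UW channel has $C_\Sigma=1.35\log\rho-2+o(1)$, whereas by \cite{ETW} separable coding achieves only $1.15\log\rho+O(1)$. The pre-logs in (d) also follow from \cite{Farsani}; the contribution is the constant term under fading. For constant $\beta$, (d) concerns the setting of \cite{ETW,Nam}, and we claim no novelty for that case.
\end{remark}

\section{\label{Sec_IV}Converse}

For $M\ge1$, let
\begin{align}
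L_M(x,y)&=\log M+C(x/M)+C(y/M)\nonumber\\
&=C(x+y)+C\left(\frac{M-1+xy/M}{1+x+y}\right).
\label{LM}
\end{align}
Call six functions $M_k^a,M_k^d,M_k^e\ge1$ of $\bH$ \textit{admissible} if their logarithms are integrable and $M_k^a\le M_k^e$ for $k=1,2$. In analogy with (\ref{terms}), define
\begin{subequations}
\label{oterms}
\begin{align}
\bar a_k&=L_{M_k^a}(u_k,z_k)-C(z_k),\\
\bar d_k&=L_{M_k^d}(s_k,z_k)-C(z_k),\\
\bar e_k&=L_{M_k^e}(u_k,r_k)-C(z_k).
\end{align}
\end{subequations}

\begin{proposition}
\label{Prop_out}
Let $(R_1,R_2)\in\mathcal C$ and $\epsilon>0$. There is a feasible policy $\underline P(\bH)$ with the following property. For every admissible choice of the functions $M$, there is a $\underline Q(\bH)$ with $0\le\underline Q\le\underline P$ such that $(R_1-\epsilon,R_2-\epsilon)$ satisfies (\ref{HK}) with $a_k,d_k,e_k$ replaced by $\bar a_k,\bar d_k,\bar e_k$.
\end{proposition}

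The order of the quantifiers allows the functions $M$ to depend on $\underline P$. We will also need the outer bound in a regrouped form. For $c\ge0$, let
\begin{equation}
\phi_k(c)=C(cQ_k)-C(G_{j,k}Q_k).
\end{equation}
Substituting (\ref{levels}) and (\ref{LM}) into (\ref{oterms}) gives
\begin{subequations}
\label{regroup}
\begin{align}
\bar d_k&=\log(M_k^d+s_k)+\phi_j(G_{k,j}/M_k^d),\\
g_k+\bar a_j&=C(s_k+r_k)+\log M_j^a\nonumber\\
&\quad+\phi_j(G_{j,j}/M_j^a)+\phi_k(G_{j,k}/M_j^a),\\
\bar e_1+\bar e_2&=\sum_{k}\left[\log(M_k^e+r_k)+\phi_k(G_{k,k}/M_k^e)\right],\label{regroup_e}\\
g_k+\bar a_k+\bar e_j&=C(s_k+r_k)+\log M_k^a\nonumber\\
&\quad+\log(M_j^e+r_j)+\phi_k(G_{k,k}/M_k^a)\nonumber\\
&\quad+\phi_j(G_{k,j}/M_k^a)+\phi_j(G_{j,j}/M_j^e).
\end{align}
\end{subequations}
Define the \textit{weight} of an inequality in (\ref{HK}) as the sum of its rate coefficients. The weight equals the number of terms (\ref{terms}) in that inequality, and also the number of $\phi$-terms in the corresponding line of (\ref{regroup}). For fixed $\bH$ and $M$, the other terms in (\ref{regroup}) do not involve $\underline Q$ and are concave and non-decreasing in $\underline P$.

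\begin{remark}
If all $M$ equal one, then $\bar d_k=C(s_k)$ and
\[
g_k+\bar a_j\le C(s_k+r_k)+[C(s_j)-C(r_k)]^+.
\]
These bounds match the EVS, US, and UM sum-rates in \cite[Th.~2(a)--(c)]{SEP}. Proposition \ref{Prop_out} therefore contains the converses for those three sub-classes.
\end{remark}

The following lemma supplies the private powers. It is essential that $c'$ and $c''$ need not be comparable with $t$.

\begin{lemma}
\label{Lem}
Let $X$ be a finitely supported random vector in $\mathbb C^n$. For $c\in[0,\infty)^n$, let $Y(c)$ have entries $\sqrt{c_i}X_i+Z_i$, with independent unit-variance circularly symmetric Gaussian noise, and let $f(c)=I(X;Y(c))$. Given $t,c',c''\in[0,\infty)^n$ with $c'\le c''$, there are $q_i\in[0,\E|X_i|^2]$ such that
\begin{equation}
f(c)-\sum_iC(c_iq_i)\le f(t)-\sum_iC(t_iq_i)
\label{lem_eq}
\end{equation}
holds for $c=c'$, for $c=c''$, and for every $c\le t$.
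\end{lemma}

\begin{IEEEproof}
Let $\hat X_i=\E[X_i|Y(c)]$ and $m_i(c)=\E|X_i-\hat X_i|^2$. The I-MMSE identity \cite{GSV}, applied conditionally on the outputs other than the $i$th, states that $\partial f/\partial c_i=m_i(c)/\ln2$. Linear estimation gives $m_i(c)\le\E|X_i|^2/(1+c_i\E|X_i|^2)$. Hence there is a unique $v_i(c)\in[0,\E|X_i|^2]$ with
\begin{equation}
m_i(c)=\frac{v_i(c)}{1+c_iv_i(c)}.
\end{equation}

We claim that $v_i$ is non-increasing in every entry of $c$. Raising $c_l$ for $l\ne i$ cannot increase $m_i$, and so cannot increase $v_i$. Raising $c_i$ by $\tau$ is equivalent to observing, in addition, $\sqrt\tau X_i+Z'$ with independent noise $Z'$. Estimating $X_i-\hat X_i$ linearly from $\sqrt\tau(X_i-\hat X_i)+Z'$ shows that the new MMSE is at most
\[
\frac{m_i(c)}{1+\tau m_i(c)}=\frac{v_i(c)}{1+(c_i+\tau)v_i(c)}.
\]
This proves the claim.

Put $t'=\max(t,c')$ and $t''=\max(t,c'')$, so that $t\le t'\le t''$. Define
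\begin{equation}
q_i=\begin{cases}
v_i(t), & t_i<c_i'\quad\text{(type 1)},\\
v_i(t'), & c_i'\le t_i<c_i''\quad\text{(type 2)},\\
v_i(t''), & c_i''\le t_i\quad\text{(type 3)}.
\end{cases}
\label{qdef}
\end{equation}
Let $F(c)$ be the left side of (\ref{lem_eq}). Then $\partial F/\partial c_i$ has the sign of $v_i(c)-q_i$. It follows that $F$ is non-increasing along each of the following line segments.
\begin{itemize}
\item From $t$ to $t'$: only entries of type 1 change. They increase, and for them $v_i\le v_i(t)=q_i$.
\item From $t'$ to $t''$: only entries of types 1 and 2 change. They increase, and $v_i\le v_i(t')\le q_i$.
\item From $t'$ to $c'$: only entries of types 2 and 3 change. They decrease, and $v_i\ge v_i(t')\ge q_i$.
\item From $t''$ to $c''$: only entries of type 3 change. They decrease, and $v_i\ge v_i(t'')=q_i$.
\item From $t$ to any $c\le t$: no entry increases, and $v_i\ge v_i(t)\ge q_i$ for all $i$.
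\end{itemize}
Every vector in the statement is reached from $t$ along these segments.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{Prop_out}]
By Fano's inequality, there is a code of some length $n$ with
\begin{equation}
n(R_k-\epsilon)\le I(X_k^n;Y_k^n|\bH^n),\qquad k=1,2.
\label{fano}
\end{equation}
Let $P_{k,i}=\E[|X_{k,i}|^2\mid\bH^n]$, and let $T$ be uniform on $\{1,\ldots,n\}$ and independent of everything else. By stationarity, $\bH_T$ has the law of $\bH$. The policy
\[
P_k(\bH)=\E[P_{k,T}\mid\bH_T=\bH]
\]
is therefore feasible. Now fix admissible functions $M$.

\textit{Splitting the output entropy}: Fix a realization of $\bH^n$. The inputs $X_1^n$ and $X_2^n$ are then independent and finitely supported. In this step and the next, $G_{m,k}$ and the functions $M$ denote the vectors of their values at times $1,\ldots,n$. Let $f_k$ be the function of Lemma \ref{Lem} for $X_k^n$, and let $J_k=h(Y_k^n)-h(Z_k^n)$. The phases of the gains do not affect an observation of a single input. Hence
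\begin{equation}
I_k:=I(X_k^n;Y_k^n)=J_k-f_j(G_{k,j}).
\label{Ik}
\end{equation}
Given a vector $M\ge1$, add independent Gaussian noise to $Y_k^n$ to obtain $\tilde Y$, whose noise variance at time $i$ is $M_i$. This does not decrease the entropy, so
\[
J_k\le\sum_i\log M_i+I(X_1^n,X_2^n;\tilde Y).
\]
By independence of the inputs, the last term is at most $I(X_k^n;\tilde Y|X_j^n)+I(X_j^n;\tilde Y|X_k^n)$. Thus
\begin{equation}
J_k\le\sum_i\log M_i+f_k(G_{k,k}/M)+f_j(G_{k,j}/M).
\label{split}
\end{equation}

\textit{Private powers}: Apply Lemma \ref{Lem} to $X_k^n$ with
\[
t=G_{j,k},\qquad c'=G_{k,k}/M_k^e,\qquad c''=G_{k,k}/M_k^a.
\]
Admissibility gives $c'\le c''$. Denote the resulting numbers by $Q_{k,i}\in[0,P_{k,i}]$. By (\ref{qdef}), they are measurable functions of $\bH^n$. A subscript $i$ on a quantity in (\ref{levels}), (\ref{terms}), or (\ref{oterms}) will mean that it is evaluated at $\bH_i$ with the powers $P_{k,i}$ and $Q_{k,i}$. Put
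\[
\lambda_k=f_k(G_{j,k})-\sum_iC(z_{j,i}).
\]
The lemma states that
\begin{equation}
f_k(c)\le\sum_iC(c_iQ_{k,i})+\lambda_k
\label{fQ}
\end{equation}
for $c=G_{k,k}/M_k^a$, for $c=G_{k,k}/M_k^e$, and for all $c\le G_{j,k}$. In addition, the Gaussian maximum-entropy bound gives, for all $c$,
\begin{equation}
f_k(c)\le\sum_iC(c_iP_{k,i}),\quad J_k\le\sum_iC(s_{k,i}+r_{k,i}).
\label{fP}
\end{equation}
By (\ref{Ik}), $I_k=J_k-\sum_iC(z_{k,i})-\lambda_j$. We obtain four bounds:
\begin{subequations}
\label{four}
\begin{align}
I_k&\le\textstyle\sum_i\bar a_{k,i}+\lambda_k,\label{f_a}\\
I_k&\le\textstyle\sum_i\bar d_{k,i},\label{f_d}\\
I_k&\le\textstyle\sum_i\bar e_{k,i}+\lambda_k-\lambda_j,\label{f_e}\\
I_k&\le\textstyle\sum_i g_{k,i}-\lambda_j.\label{f_g}
\end{align}
\end{subequations}
For (\ref{f_a}), use (\ref{split}) with $M=M_k^a$ and bound both $f_k$ and $f_j$ by (\ref{fQ}). For (\ref{f_d}), take $M=M_k^d$ and bound $f_k$ by (\ref{fP}) and $f_j$ by (\ref{fQ}). For (\ref{f_e}), take $M=M_k^e$ and bound $f_k$ by (\ref{fQ}) and $f_j$ by (\ref{fP}). For (\ref{f_g}), use the bound on $J_k$ in (\ref{fP}).

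When the bounds (\ref{four}) are added in the combinations that appear in (\ref{HK}), $\lambda_1$ and $\lambda_2$ cancel. Averaging over $\bH^n$ and using (\ref{fano}) now gives the seven desired inequalities, with right sides evaluated at $\bH_T$ and the random powers $P_{k,T},Q_{k,T}$. All terms are integrable, by admissibility and because $C(GP)\le C(G)+C(P)$.

\textit{Removing time-sharing}: It remains to replace the random powers by functions of the state. With $\mu_k=Q_k/(1+G_{j,k}Q_k)$, we have
\[
\phi_k(c)=\log\left(1+(c-G_{j,k})\mu_k\right),
\]
which is concave in $\mu_k$. Let $\mu_k(\bH)=\E[\mu_{k,T}\mid\bH_T=\bH]$. Since $Q_{k,T}\le P_{k,T}$, Jensen's inequality gives
\[
\mu_k(\bH)\le\frac{P_k(\bH)}{1+G_{j,k}P_k(\bH)}.
\]
Hence $Q_k(\bH)=\mu_k(\bH)/(1-G_{j,k}\mu_k(\bH))$ lies in $[0,P_k(\bH)]$. Given $\bH_T$, the gains and the values of $M$ are fixed, and each line of (\ref{regroup}) is concave in $(P_1,P_2,\mu_1,\mu_2)$. A second application of Jensen's inequality shows that passing to $\underline P(\bH)$ and $\underline Q(\bH)$ decreases none of the seven right sides.
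\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{Th_main}]
We begin with (a). Fix $(R_1,R_2)\in\mathcal C$, $\epsilon>0$, and $N\ge1$, and let $\underline P$ be given by Proposition \ref{Prop_out}. We will convert the outer bound into an inner bound, keeping track of the loss per unit weight in each inequality.

\textit{Total powers}: Let $P_k'=\max(P_k,\overline P_k/N)$. For the rest of the proof of (a), $s_k$ and $r_k$ are evaluated at $\underline P'$. Call a state \textit{good} if $\Delta(\bH)\ge N^6$ and $P_k(\bH)\le N\overline P_k$ for both $k$, and \textit{bad} otherwise. By Markov's inequality,
\begin{equation}
\Pr[\text{bad}]\le2/N+\Pr[\Delta(\bH)<N^6].
\label{bad}
\end{equation}
In a good state, $\theta_k=P_k'/\overline P_k$ lies in $[1/N,N]$. The ratios of $s_k$ to $1$, $r_k$, $r_j$, and $r_1r_2$ differ from their values at the average powers by the factors $\theta_k$, $\theta_k/\theta_j$, $1$, and $1/\theta_j$, respectively. Levels that are zero remain zero. In a good state, therefore,
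\begin{equation}
\delta(s_k,y)\ge N^4\quad\text{for } y\in\{1,r_1,r_2,r_1r_2\}.
\label{sep}
\end{equation}

\textit{Choice of $M$}: Consider the nominal private powers $Q_k^0=P_k'/\max(1,r_j)$. They produce the levels
\[
u_k^0=s_k/\max(1,r_j),\qquad z_k^0=\min(1,r_k).
\]
Associate with $M_k^a$, $M_k^d$, and $M_k^e$ the pairs
\[
(x_0,y_0)=(u_k^0,z_k^0),\quad(s_k,z_k^0),\quad(u_k^0,r_k),
\]
respectively, and in each case set $M=\max(1,\sqrt{x_0y_0})$. This choice is admissible, since $z_k^0\le r_k$ and $M\le1+s_k+r_k$. When $x_0y_0>0$, the ratio $x_0/y_0$ is one of the four ratios considered above. By (\ref{sep}), all six pairs thus satisfy $\delta(x_0,y_0)\ge N^4$ in a good state.

Let $\underline Q$ be given by Proposition \ref{Prop_out} for this choice. By (\ref{regroup}), the outer bound remains valid when $\underline P$ is raised to $\underline P'$.

\textit{Clipping the private powers}: Let $K=N$ in good states and $K=1$ in bad states. Let $Q_k'$ be the point of $[Q_k^0/K,KQ_k^0]$ nearest to $Q_k$. Then $Q_k'\le\max(Q_k,Q_k^0)\le P_k'$. We claim that replacing $Q_k$ by $Q_k'$ lowers $\phi_k(c)$ by at most $C(1/K)$, for every $c\ge0$.

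Write $G=G_{j,k}$. If $Q_k'>Q_k$, then $GQ_k'=GQ_k^0/K\le1/K$, and the claim follows. If $Q_k'<Q_k$, then $Q_k^0<P_k'$, so that $GQ_k^0=1$ and $GQ_k'=K$. With $w=Q_k/Q_k'>1$, the decrease is at most
\[
\log w-\log\frac{1+Kw}{1+K}\le C(1/K).
\]
This proves the claim. The loss per unit weight is therefore at most $C(1/N)$ in a good state and one bit in a bad state.

\textit{Comparison with the inner bound}: At the powers $(\underline P',\underline Q')$, the arguments of each $L_M(x,y)$ in (\ref{oterms}) satisfy $x_0/K\le x\le Kx_0$ and $y_0/K\le y\le Ky_0$. By (\ref{LM}), replacing $L_M(x,y)$ by $C(x+y)$ costs $C(W)$, where
\[
W=\frac{M-1+xy/M}{1+x+y}.
\]
If $x_0y_0=0$, then $M=1$ and $xy=0$, so $W=0$. Otherwise we use $M-1\le\sqrt{x_0y_0}\le M$. In a good state,
\[
W\le\frac{\sqrt{x_0y_0}}{\max(x,y)}+\frac{\min(x,y)}{\sqrt{x_0y_0}}
\le\frac{2K}{\sqrt{\delta(x_0,y_0)}}\le\frac2N.
\]
In a bad state, $(x,y)=(x_0,y_0)$, and so $W\le2\sqrt{xy}/(x+y)\le1$. Passing from (\ref{oterms}) to (\ref{terms}) thus loses, per unit weight, at most $C(2/N)$ in a good state and one bit in a bad state.

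\textit{Restoring feasibility}: Since $\E[P_k']\le(1+1/N)\overline P_k$, dividing $\underline P'$ and $\underline Q'$ by $1+1/N$ gives a feasible policy. In each line of (\ref{terms}), the first term decreases by at most $C(1/N)$ and the subtracted term does not increase. The total expected loss per unit weight is hence at most
\begin{multline*}
2C(1/N)+C(2/N)+2\Pr[\text{bad}]\\
\le\gamma_N:=10/N+2\Pr[\Delta(\bH)<N^6],
\end{multline*}
where we used (\ref{bad}) and $4/\ln2+4<10$.

We have shown that $(R_1-\epsilon-\gamma_N,R_2-\epsilon-\gamma_N)$ satisfies (\ref{HK}) for a feasible policy. The sum of its entries is then at most each of the six terms in (\ref{SHK}), and so
\[
R_1+R_2\le S_{\rm HK}+2\epsilon+2\gamma_N.
\]
If both entries are non-negative, the pair lies in $\mathcal R_{\rm HK}$. Otherwise its positive part lies on an axis, at a rate not exceeding the single-user capacity. Such points also lie in $\mathcal R_{\rm HK}$, as one sees by taking $P_j=0$ and $Q_k=P_k$. Letting $\epsilon\to0$ and taking the infimum over $N$ proves (\ref{gap}) and the sum-capacity bound. Finally, if $\Delta(\bH)\to\infty$ in probability, then $\limsup\gamma\le10/N$ for every $N$. This completes (a).

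\textit{High SNR}: Under (\ref{generic}), each of the eight quantities $\delta(\SNR_k,y)$ in (\ref{Delta}) is almost surely either infinite or at least a positive constant times a positive power of $\rho$. Thus $\Delta(\bH)\to\infty$ almost surely, and (a) applies. Without fading, (\ref{gamma}) gives $\gamma\le10\Delta^{-1/6}=O(\rho^{-\omega/6})$. This proves (b).

\textit{Widely spread fading}: Given the cross gains, each of the eight events $\delta(\SNR_k,y)<N^6$ is either empty or confines $\ln G_{k,k}$ to an interval of length $12\ln N$. Hence $\Pr[\Delta(\bH)<N^6]\le96(\ln N)/\sigma$. Taking $N=\sigma$ proves (c).

\textit{Symmetric channels, upper bounds}: We show that (\ref{closed}) is an upper bound on $C_\Sigma$ for each $m=1,2,3$. For $m=1$, this follows from $C_\Sigma\le2C(\rho)$. For the other two cases, let $\rho>1$ and apply Proposition \ref{Prop_out} with
\[
M_k^a=M:=\max\left(1,\rho^{(1-\beta)/2}\right),\quad M_k^d=1,\quad M_k^e=\sqrt\rho.
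\]
This choice is admissible because $\beta>0$.

For $m=2$, we average the two bounds $\E[g_k+\bar a_j]$. Since $u_j=\rho^{1-\beta}z_k$, the average is the expectation of
\[
\frac12\sum_k\left[C(s_k+r_k)+\log\frac{(M+\rho^{1-\beta}z_k)(M+z_k)}{M(1+z_k)^2}\right].
\]
The fraction is at most $(1+M)^2/4$. This is clear for $\beta>1$, where $M=1$. For $\beta<1$, the fraction equals $(1+Mz_k)(M+z_k)/(1+z_k)^2$, and the arithmetic-geometric mean inequality applies. Next, $\tilde P=(P_1+P_2)/2$ has mean at most one, so concavity gives
\begin{align*}
\frac12\sum_k\E[C(s_k+r_k)]&\le\E\left[C\left((\rho+\rho^\beta)\tilde P\right)\right]\\
&\le\E[\log(\rho+\rho^\beta)]+C(1/\rho).
\end{align*}
Therefore
\[
C_\Sigma\le\E\left[\log(\rho+\rho^\beta)+2\log\frac{1+M}{2}\right]+C(1/\rho),
\]
and the right side is $D_2\log\rho+\kappa_2+o(1)$.

For $m=3$, we use (\ref{regroup_e}) and $\phi_k(\sqrt\rho)\le(\frac12-\beta)^+\log\rho$. Let $\eta$ be the largest value of $\rho^{-|\beta-1/2|}$ over the support of $\beta$, so that $\eta\to0$. The $k$th summand in (\ref{regroup_e}) is at most
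\[
\max(\beta,1-\beta)\log\rho+\begin{cases}C(\eta P_j),&\beta<\frac12,\\ \log(\eta+P_j),&\beta>\frac12.\end{cases}
\]
By Jensen's inequality, the second term has expectation at most $C(\eta)+p\log(\eta+1/p)$, where the last summand is omitted if $p=0$. Hence $C_\Sigma\le D_3\log\rho+\kappa_3+o(1)$.

\textit{Symmetric channels, lower bound}: Let both users take $P_k=P$ and $Q_k=z\rho^{-\beta}$, where $P$ and $z$ are positive functions of $\beta$ that do not depend on $\rho$, and $\E[P]\le1$. Then $Q_k\le P_k$ for large $\rho$. Up to $o(1)$,
\begin{align*}
d_k&=\log\rho+\log P-C(z),\\
g_k&=\max(1,\beta)\log\rho+\log P-C(z),\\
a_k&=\begin{cases}(1-\beta)\log\rho+\log z-C(z),&\beta<1,\\0,&\beta>1,\end{cases}\\
e_k&=\begin{cases}(1-\beta)\log\rho+\log z-C(z),&\beta<\frac12,\\ \beta\log\rho+\log P-C(z),&\beta>\frac12.\end{cases}
\end{align*}
The first four terms in (\ref{SHK}) thus have pre-logs $D_1,D_2,D_2,D_3$, and the last two have pre-log $(D_1+2D_2+D_3)/4>D_m$. For large $\rho$, only the terms with pre-log $D_m$ attain the minimum. Their constant term approaches $\kappa_m$ under the following choices, with the limits taken after $\rho\to\infty$.
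\begin{itemize}
\item For $m=1$, take $P=1$ and $z\to0$.
\item For $m=2$, take $P=1$, with $z=1$ when $\beta<1$ and $z\to0$ when $\beta>1$.
\item For $m=3$, take $z\to\infty$ and $P\to0$ when $\beta<\frac12$, and $z\to0$ and $P\to1/p$ when $\beta>\frac12$.
\end{itemize}
Together with $S_{\rm HK}\le C_\Sigma$ and the upper bounds, this proves (d).
\end{IEEEproof}

\section{\label{Sec_V}Concluding Remarks}

We have derived an outer bound for two-user ergodic fading Gaussian IFCs that is parameterized by the same power splits as the HK region. It shows that the joint coding scheme of \cite{SEP} approaches the entire capacity region as the separation (\ref{Delta}) grows in probability, for the UW and hybrid sub-classes as well as the others. In this limit, non-Gaussian codebooks, correlation across fading states, and time-sharing together yield only a vanishing gain. We have not optimized the constants or the exponent in (\ref{gamma}). The theorem does not determine the limiting gap on the hyperplanes excluded by (\ref{generic}), which include the case of a fixed fading law at high power.

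\end{document}
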